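\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{\bf Optimal estimation of a measure of non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez measure the non-convexity of a compact set $S\subset\R^d$ by the mean proportion $\cL(S)$ of a random simplex that falls outside $S$. We determine how well $\cL(S)$ can be estimated from a uniform sample. We construct an estimator that is asymptotically normal at rate $n^{-1/2}$ for every compact set with non-empty interior. When the boundary has measure zero, the asymptotic variance can be made as small as desired. Lower bounds at fixed sets show that the rate and the asymptotic constant are optimal, and that no rate is possible if the condition on the interior is dropped. For $r$-convex sets, and for sets that are cone-convex by complement, the minimax rates are shown to be $n^{-(d+3)/(2d+2)}$ and $n^{-(d+1)/(2d)}$, and we obtain confidence intervals whose lengths have these orders.
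\end{abstract}

\noindent{\it Keywords:} convexity measure, minimax risk, set estimation, $U$-statistics

\section{Introduction}

Measures of non-convexity summarize in one number how far a set is from being convex. They are studied in geometry \citep{fmmz} and serve as shape descriptors in image analysis \citep{rahtu}. If the set is only seen through a random sample, these numbers have to be estimated. The sets of interest are often very irregular, so one would like methods that ask nothing of the boundary.

\medskip
\noindent\emph{Estimation of measures of non-convexity.}
The statistical study of the subject was started by \citet{cfmp}. They introduce the index
\begin{equation}\label{L}
\cL(S)=1-\E\left[\frac{\mu(\Delta(X_1,\dots,X_{d+1})\cap S)}{\mu(\Delta(X_1,\dots,X_{d+1}))}\right],
\end{equation}
where $\mu$ is Lebesgue measure, the $X_i$ are iid uniform on $S$, and $\Delta$ is the open simplex with the given vertices. Their estimator $\hat\cL_n(S_n)$ combines a $U$-statistic with the volume of a set estimator $S_n$ that is consistent in measure. Their main result, Theorem 4.5 (we use the numbering of the arXiv version), states that $\sqrt n(\hat\cL_n(S_n)-\cL(S))$ is asymptotically normal when $S$ is non-convex and is the closure of its interior. They also indicate the rate $(\log n/n)^{2/(d+1)}$ when $S$ and $S^c$ are $r$-convex, and the rate $(\log n/n)^{1/d}$ under cone-convexity.

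That limit theorem needs a correction. As Proposition \ref{old} shows, the error in $\mu(S_n)$ can be of larger order than $n^{-1/2}$, and the stated variance is not the right one even if $\mu(S)$ is known. So it remains to be decided whether $\cL(S)$ can be estimated at rate $n^{-1/2}$ in this generality, and whether one can do better.

\medskip
\noindent\emph{Estimation of the volume.}
The closest results concern $\mu(S)$ under shape restrictions. Its minimax rate is $n^{-(d+3)/(2d+2)}$ for convex sets \citep{gayraud,br} and under a two-sided rolling condition \citep{apr}. See \citet{baldin} for classes closed under intersection. We borrow from these works the idea of dividing the volume of an inner approximation of $S$ by its empirical probability. For a Poisson process whose intensity is known on a hull of the data, \citet{lm} estimate linear and higher order functionals by averaging out the points inside the hull. We use the same kind of averaging. In our problem the intensity $n/\mu(S)$ is unknown, and for a general set there is no hull that is known to lie in $S$.

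\medskip
\noindent\emph{Contributions of this work.}
Sections \ref{sec:back} and \ref{sec:L} contain the background and the influence function of $\cL$. In Section \ref{sec:est} we prove the following.
\begin{enumerate}
\item An explicit estimator satisfies a central limit theorem at rate $n^{-1/2}$ for \emph{every} compact set with non-empty interior. It belongs to a family indexed by $p\in[0,1)$, whose asymptotic variance is at most a constant times $(1-p)/p$ on all sets with a null boundary (Theorem \ref{clt}).
\item Each of these estimators is asymptotically minimax, with the exact constant. No estimator is faster than $n^{-1/2}$ on all sets with a null boundary, and there is no rate at all on the compact sets of positive measure (Theorem \ref{lower}).
\item Under the shape restrictions considered by \citet{cfmp}, and with no condition on $S^c$, the same method gives a central limit theorem at a rate faster than $n^{-1/2}$, which is the minimax rate (Theorem \ref{fast}). In the plane, their exponents $2/3$ and $1/2$ become $5/6$ and $3/4$.
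\end{enumerate}
Section \ref{sec:comp} deals with computation and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Geometric background}\label{sec:back}

\noindent\emph{Notation.}
We write $\mathring S$ and $\partial S$ for the interior and boundary of $S$, and $B(x,\eps)$ and $B(S,\eps)$ for the closed $\eps$-neighbourhoods of a point and of a set. The measure of the symmetric difference is denoted by $d_\mu$. A non-empty compact set is \emph{regular} if it is the closure of its interior. A \emph{cube of level} $k\ge0$ is a set $2^{-k}(z+[0,1]^d)$ with $z\in\mathbb Z^d$. A \emph{polycube} is a non-empty finite union of such cubes.

Throughout, $S$ is compact with $\mu(S)>0$, and $P=P_S$ is the uniform distribution on $S$. The sample $\aleph_n=\{X_1,\dots,X_n\}$ is iid from $P$ and has empirical distribution $P_n$. We abbreviate $\int u\,dP$ to $Pu$. An estimator $T_n$ is a Borel function of the sample, and $Z$ is a standard normal variable.

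\begin{definition}
For $p\in[0,1)$, let $\cS_p$ be the class of compact sets with $\mu(\mathring S)>p\,\mu(S)$.
\end{definition}

Thus $\cS_0$ consists of all compact sets with non-empty interior, and it contains every regular set. If $\mu(\partial S)=0$, then $S\in\cS_p$ for all $p$.

\medskip
\noindent\emph{Set estimation.}
For general sets we only need the estimator of \citet{dw},
\[
\hat S_n=B(\aleph_n,\eps_n),\qquad \eps_n=n^{-1/(2d)}.
\]
Shape restrictions enter only in Theorem \ref{fast}, through the next definition.

\begin{definition}\label{shape}
Let $d\ge2$. Let the family $\mathcal G$ and the exponent $\gamma$ be either
\begin{enumerate}[(i)]
\item the open balls of a given radius $r$, with $\gamma=2/(d+1)$; or
\item the open cones $\{x:0<\|x-y\|<h,\ \angle(x-y,\xi)<\rho/2\}$ of given height $h$ and angle $\rho\in(0,\pi)$, with arbitrary vertex $y$ and axis $\xi$, and $\gamma=1/d$.
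\end{enumerate}
The \emph{hull} $H(F)$ of a set $F$ is the complement of the union of the members of $\mathcal G$ that miss $F$. For $R,v>0$, let $\mathcal C(R,v)$ be the class of compact sets $S\subset B(0,R)$ with $H(S)=S$ and $\mu(S)\ge v$.
\end{definition}

The condition $H(S)=S$ is $r$-convexity in case (i), and cone-convexity by complement \citep{ccf} in case (ii). It implies $H(\aleph_n)\subset S$.

\section{The measure of non-convexity $\cL(S)$}\label{sec:L}

Put $m=d+2$. For $x_1,\dots,x_m\in\R^d$, let $\Delta_i$ be the open simplex spanned by the points other than $x_i$, and define
\[
K(x_1,\dots,x_m)=\frac1m\sum_{i=1}^m\frac{\I_{\{x_i\in\Delta_i\}}}{\mu(\Delta_i)},
\]
where degenerate simplices contribute zero. As noted by \citet{cfmp},
$1-\cL(S)=\mu(S)\,\E K(X_1,\dots,X_m)$.
If $U_n$ is the $U$-statistic with kernel $K$, their estimator is
\[
\hat\cL_n(S_n)=1-\mu(S_n)U_n .
\]
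The variance in their Theorem 4.5 is $d^2\xi_1$, where $\xi_1=\Var h_1(X_1)$ and $h_1(x)$ is the right side of \eqref{L} with $X_1$ replaced by $x$.

The function $h_1$ describes the role of an observation as a vertex. An observation is also counted as an inner point of other simplices. Both roles appear in the influence function
\begin{equation}\label{psi}
\psi_S(x)=g(x)-(d+1)\big(h_1(x)-\cL(S)\big),\qquad
g(x)=\mu(S)\,\E\left[\frac{\I_{\{x\in\Delta(X_1,\dots,X_{d+1})\}}}{\mu(\Delta(X_1,\dots,X_{d+1}))}\right].
\end{equation}
By Lemma \ref{kernel} in the Appendix, $|\psi_S|\le\kappa_d:=(d+1)!+d+1$ for every $S$.

\begin{proposition}\label{old}
\begin{enumerate}[(a)]
\item For every compact $S$ with $\mu(S)>0$,
\[
\sqrt n\big(\hat\cL_n(S)-\cL(S)\big)\to N\big(0,\Var\psi_S(X_1)\big)\quad\text{in distribution.}
\]
\item Let $S=\{x:\delta\le\|x\|\le1\}$ with $\delta>0$ small. Then $\Var\psi_S(X_1)>d^2\xi_1$. Moreover, $S_n=B(\aleph_n,1/\log n)$ satisfies $d_\mu(S_n,S)\to0$ a.s., but $\sqrt n\,|\hat\cL_n(S_n)-\cL(S)|\to\infty$ in probability.
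\end{enumerate}
\end{proposition}

\section{Estimation of $\cL(S)$ and theoretical results}\label{sec:est}

Suppose first that a Borel set $A\subset S$ of positive measure is known. Then $\mu(A)/P_n(A)$ estimates $\mu(S)$. Also, the positions of the observations within $A$ say nothing about $S$, so they can be averaged out. Let $\pi_x$ be the uniform distribution on $A$ if $x\in A$, and the point mass at $x$ otherwise. Let $U_n(A)$ be the $U$-statistic with kernel
\[
K_A(x_1,\dots,x_m)=\int K\,d(\pi_{x_1}\otimes\dots\otimes\pi_{x_m}),
\]
and define
\begin{equation}\label{est}
\tilde\cL_n(A)=1-\frac{\mu(A)}{P_n(A)}\,U_n(A).
\end{equation}
Its asymptotic variance turns out to be
\begin{equation}\label{sigma}
\sigma^2(S,A)=\int_{A^c}\psi_S^2\,dP+\frac1{P(A)}\Big(\int_{A^c}\psi_S\,dP\Big)^2
\ \le\ \kappa_d^2\,\frac{1-P(A)}{P(A)} .
\end{equation}
We estimate it by $\hat\sigma_n^2(A)$, obtained by putting $P_n$ and $\psi_{\hat S_n}$ in place of $P$ and $\psi_S$. Both statistics are set equal to $1$ if $\mu(A)P_n(A)=0$. It remains to choose $A$ from the data.

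\subsection{Asymptotic normality without shape restrictions}

Fix $p\in[0,1)$. Let $\hat A_k$ be the union of the cubes of level $k$ contained in $\hat S_n$, and let
\[
\hat k=\min\{k\ge0:\ \hat A_k\ne\emptyset,\ P_n(\hat A_k)\ge p-n^{-1/4}\}.
\]
This is finite, since $\aleph_n\subset\hat A_k$ for large $k$. Our estimator is
\[
\tilde\cL_{n,p}=\tilde\cL_n(\hat A_{\hat k}).
\]
Similarly, let $A_k(S)$ be the union of the cubes of level $k$ contained in $S$. These sets increase with $k$ and cover $\mathring S$. So for $S\in\cS_p$ there is a least $k=k_p(S)$ with $A_k(S)\neq\emptyset$ and $P(A_k(S))\ge p$. Put $\sigma_p^2(S)=\sigma^2(S,A_{k_p(S)}(S))$.

\begin{theorem}\label{clt}
Let $d\ge1$, $p\in[0,1)$ and $S\in\cS_p$. Then
\[
\sqrt n\big(\tilde\cL_{n,p}-\cL(S)\big)\to N\big(0,\sigma_p^2(S)\big)\quad\text{in distribution,}
\]
and $\hat\sigma_n^2(\hat A_{\hat k})\to\sigma_p^2(S)$ in probability. If $p>0$, then $\sigma_p^2(S)\le\kappa_d^2(1-p)/p$.
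\end{theorem}

\begin{remark}
The case $p=0$ covers all the sets in Theorem 4.5 of \citet{cfmp}, including those whose boundary has positive measure. On the sets with a null boundary every $p$ is allowed. Hence, for each $\eps>0$, a single estimator has asymptotic variance below $\eps$ on all of them, although it does not know $\mu(S)$.
\end{remark}

\subsection{Optimality}

In a nonparametric model, a lower bound along parameters that change with $n$ need not hold at any fixed parameter \citep{blz}. Since Theorem \ref{clt} is a statement about a fixed set, we prove lower bounds of the same kind.

\begin{theorem}\label{lower}
Let $d\geq 1$ and let $(T_n)$ be any sequence of estimators.
\begin{enumerate}[(a)]
\item Let $S_0\in\cS_p$, $0<\tau<\sigma_p(S_0)$ and $\eta>0$. There is a regular set $S\in\cS_p$, with $d_\mu(S,S_0)<\eta$ and $|\sigma_p(S)-\sigma_p(S_0)|<\eta$, such that for all $a>0$
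\[
\limsup_{n\to\infty}\Prob_S\big(\sqrt n\,|T_n-\cL(S)|>a\big)\ge\Prob(\tau|Z|>a).
\]
\item Suppose that $\sqrt n(T_n-\cL(F))\to0$ in probability under every non-convex polycube $F$. Then there are a regular non-convex set $S$ with $\mu(\partial S)=0$, and a subsequence $(n_j)$, such that $\sqrt{n_j}\,|T_{n_j}-\cL(S)|\to\infty$ in probability under $S$.
\item For every positive sequence $a_n\to0$ there is a compact set $S$ with $\mu(S)>0$ such that $\limsup_n\Prob_S(|T_n-\cL(S)|>a_n)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) and Theorem \ref{clt} give, for all $p\in[0,1)$ and $a>0$,
\[
\inf_{(T_n)}\ \sup_{S\in\cS_p}\ \limsup_{n\to\infty}\Prob_S\big(\sqrt n\,|T_n-\cL(S)|>a\big)
=\sup_{S\in\cS_p}\Prob\big(\sigma_p(S)|Z|>a\big),
\]
and $\tilde\cL_{n,p}$ attains the infimum for all $a$ at once. By part (b), on the sets with a null boundary the asymptotic variance can be made arbitrarily small but not zero, so $n^{-1/2}$ is the exact rate. By part (c), the hypothesis $\mathring S\ne\emptyset$ cannot be removed.
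\end{remark}

\subsection{Faster rates under shape restrictions}

Take $\mathcal G$ and $\gamma$ as in Definition \ref{shape}. We use the first half of the sample to define
\[
A_n^*=H(\aleph_{\lfloor n/2\rfloor})\setminus W_n,\qquad
W_n=\big\{x:\ \sqrt n\,x^{(1)}-\lfloor\sqrt n\,x^{(1)}\rfloor<n^{-\gamma}\big\},
\]
where $x^{(1)}$ is the first coordinate of $x$. Removing the thin slabs $W_n$ does not affect the rate. It keeps the variance from degenerating when $\psi_S$ vanishes on $\partial S$. From the other $n'=\lceil n/2\rceil$ observations we compute
\[
\cL_n^*=\tilde\cL_{n'}(A_n^*),\qquad \hat s_n=\hat\sigma_{n'}(A_n^*)/\sqrt{n'} .
\]
Let $\bar\cL_n^*$ be the point of $[0,1]$ nearest to $\cL_n^*$.

\begin{theorem}\label{fast}
Let $d\ge2$ and $b_n=n^{-(1+\gamma)/2}$. That is, $b_n=n^{-(d+3)/(2d+2)}$ for balls and $b_n=n^{-(d+1)/(2d)}$ for cones.
\begin{enumerate}[(a)]
\item There is $C=C(\mathcal G,R,v)$ such that $\sup_{S\in\mathcal C(R,v)}\E_S|\bar\cL_n^*-\cL(S)|\le Cb_n$.
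\item For every $S\in\mathcal C(R,v)$ we have $\hat s_n=O_P(b_n)$ and
\[
\big(\cL_n^*-\cL(S)\big)/\hat s_n\to N(0,1)\quad\text{in distribution.}
\]
\item If $R$ is large enough, depending on $\mathcal G$ and $v$, there is $c>0$ such that for all large $n$
\[
\inf_{T_n}\ \sup_{S\in\mathcal C(R,v)}\E_S|T_n-\cL(S)|\ge c\,b_n .
\]
\end{enumerate}
\end{theorem}

\section{Computation of the estimators}\label{sec:comp}

The integrals in $K_A$ need not be evaluated. Replace the observations that lie in $A$ by new independent uniform points of $A$, compute $U_n$ from the modified sample, and average over $M$ repetitions. In the plane one repetition takes $O(n^3)$ operations with the triangle counting method of \citet{eorw}, which \citet{cfmp} propose for $U_n$.

For $A\subset S$, each modified sample is again iid from $P$, and the conditional mean of its $U$-statistic is $U_n(A)$. Apply \eqref{plain} below to each repetition. Given the data, bound the average of the centred linear terms by its variance, and that of the centred remainders by \eqref{vbe}. This shows that the Monte Carlo error is
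\[
O_P\big((nM)^{-1/2}+n^{-2/3}M^{-1/3}\big).
\]
So any $M\to\infty$ preserves Theorem \ref{clt}, and $M=n$ preserves Theorem \ref{fast}(b).

\section{Concluding remarks}\label{sec:con}

There are three regimes for the estimation of $\cL(S)$. For arbitrary compact sets there is no rate. With one interior point the rate is $n^{-1/2}$, and a null boundary improves only the constant. A uniform exterior ball or cone condition gives a polynomial gain.

The results have limits. They rely on uniform sampling, and Theorem \ref{clt} is pointwise in $S$. Theorem \ref{fast} takes $r$, or $\rho$ and $h$, as known, and identifies the minimax risk only up to a constant factor.

\section*{Appendix A}

The letters $c$ and $C$ denote positive constants that may change from line to line.

We first extend $\cL$ from sets to grey-level images. Fix a closed ball $\Omega$ containing the sets under discussion. Let $\Phi$ be the class of Borel functions $f:\Omega\to[0,1]$ with $\|f\|_1>0$, and let $P_f$ have density $f/\|f\|_1$. Define
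\begin{align*}
\cL(f)&=1-\|f\|_1^{-(d+1)}\int K f^{\otimes m},\\
\psi_f(x)&=m\|f\|_1^{-d}\int K(x,y)f^{\otimes(d+1)}(y)\,dy-(d+1)\big(1-\cL(f)\big).
\end{align*}
For $f=\I_S$ these agree with \eqref{L} and \eqref{psi}, and we identify a set with its indicator. When $P_f(A)>0$, define $\sigma^2(f,A)$ by the formula in \eqref{sigma} with $\psi_f$ and $P_f$.

\begin{lemma}\label{kernel}
\begin{enumerate}[(i)]
\item $\sup_{x\in\Omega}\int_{\Omega^{d+1}}K(x,y)^{3/2}\,dy<\infty$.
\item Each $\psi_f$ is continuous, $|\psi_f|\le\kappa_d$, and $P_f\psi_f=1-\cL(f)$.
\item If $f_k\to f$ in $L^1$ within $\Phi$, then $\cL(f_k)\to\cL(f)$ and $\psi_{f_k}\to\psi_f$ uniformly on $\Omega$. Hence $\sigma(f,A)$ is jointly continuous for the $L^1$ distance and $d_\mu$.
\item Along a segment $f_t=f+tu$ in $\Phi$,
\begin{equation}\label{deriv}
\frac{d}{dt}\cL(f_t)=-\frac1{\|f_t\|_1}\int\psi_{f_t}u\,d\mu .
\end{equation}
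\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and put $V=\mu(\Delta(x,y_1,\dots,y_d))$. Then $d!\,V$ is the product over $j$ of the distances from $y_j$ to the affine hull of $x,y_1,\dots,y_{j-1}$. Each of these hulls lies in a hyperplane, and the distance to a hyperplane, raised to the power $-1/2$, has a uniformly bounded integral over $\Omega$. Integrating in $y_d,\dots,y_1$ gives $\int_{\Omega^d}V^{-1/2}\le C$.

Consider the $d+1$ terms of $mK(x,y)$ in which $x$ is a vertex. Raising such a term to the power $3/2$ and integrating out the inner point leaves $V^{-1/2}$, which we have just bounded.

In the remaining term, $x$ lies in $\Delta=\Delta(y_1,\dots,y_{d+1})$. At the cost of a factor $d+1$ we may assume that $y_{d+1}$ carries the largest barycentric coordinate of $x$. Then $y_{d+1}=x-\sum_{i\le d}t_i(y_i-x)$ with $0<t_i\le1$, so $y_{d+1}$ lies in a parallelepiped of volume $d!\,V$. Also $\mu(\Delta)\ge V$. Therefore, for $s\in\{1,3/2\}$ and $f\in\Phi$,
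\begin{equation}\label{inner}
\int\frac{\I_{\{x\in\Delta\}}}{\mu(\Delta)^s}\,f^{\otimes(d+1)}\le(d+1)!\int V^{1-s}f^{\otimes d}.
\end{equation}
With $s=3/2$ and $f=\I_\Omega$ this completes (i).

By \eqref{inner} with $s=1$, the inner term contributes a number in $[0,(d+1)!]$ to $\psi_f(x)$. Each vertex term contributes an expected average of $f$ over a random simplex, which lies in $[0,1]$. The same is true of $1-\cL(f)$. So $|\psi_f|\le\kappa_d$. Fubini's theorem gives $P_f\psi_f=(m-d-1)(1-\cL(f))=1-\cL(f)$. For fixed $x$ and almost every $y$ the $m$ points are in general position, and then $K(\cdot,y)$ is continuous at $x$. Since (i) gives uniform integrability, $\psi_f$ is continuous.

Part (iii) follows from (i) and H\"older's inequality, because the tensor powers of $f_k$ converge in $L^3$. Part (iv) follows by differentiating the definition and using the symmetry of $K$.
\end{proof}

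The kernel $K$ is unbounded, and we need a remainder that is small when $A$ nearly fills $S$. We therefore work in $L^{3/2}$. The inequality of \citet{vbe} states that martingale differences $D_i$ satisfy
\begin{equation}\label{vbe}
\E\Big|\sum_i D_i\Big|^{3/2}\le2\sum_i\E|D_i|^{3/2}.
\end{equation}

\begin{lemma}\label{expansion}
Let $S\subset\Omega$ with $\mu(S)\ge v$, and let $A\subset S$ be a Borel set with $P(A)=1-q\ge b>0$. Put
\[
\varphi=\psi_S\I_{A^c}-\beta\I_A,\qquad \beta=\frac1{P(A)}\int_{A^c}\psi_S\,dP,
\]
so that $P\varphi=0$ and $P\varphi^2=\sigma^2(S,A)$. For $n\ge m$ there is a random variable $\zeta_n$ with $\|\zeta_n\|_{3/2}\le C(q/n)^{2/3}$ such that, when $P_n(A)>0$,
\begin{equation}\label{exp}
\frac{P_n(A)}{P(A)}\big(\cL(S)-\tilde\cL_n(A)\big)=P_n\varphi+\zeta_n .
\end{equation}
Here $C$ depends only on $\Omega$, $v$ and $b$. Moreover,
\begin{equation}\label{plain}
\|\mu(S)U_n-P_n\psi_S\|_{3/2}\le Cn^{-2/3}.
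\end{equation}
\end{lemma}

\begin{proof}
The variable $K_A(X_1,\dots,X_m)$ is the conditional expectation of $K(X_1,\dots,X_m)$, given which of the $X_i$ lie outside $A$ and their values. On $A^m$ it equals a constant $c_A\le b^{-m}\E K\le C$. Let $E$ be the event that some $X_i$, $i\le m$, lies outside $A$. By Jensen's inequality and Lemma \ref{kernel}(i),
\begin{equation}\label{small}
\E|K_A-c_A|^{3/2}\le\E\big[K^{3/2}\I_E\big]+c_A^{3/2}\,\Prob(E)\le Cq .
\end{equation}
Consider the Hoeffding decomposition
\[
U_n(A)=\E K+\sum_{j=1}^m\binom mj\binom nj^{-1}\Sigma_j,\qquad
\Sigma_j=\sum_{i_1<\dots<i_j}k_j(X_{i_1},\dots,X_{i_j}).
\]
The kernel $k_j$ has mean zero in each argument and is a signed sum of $2^j$ conditional expectations of $K_A-c_A$. So $\E|k_j|^{3/2}\le Cq$. Grouping the terms of $\Sigma_j$ by their largest index $i$ gives martingale differences. Given $X_i$, each difference is a sum of the same kind of order $j-1$. Induction on $j$ and \eqref{vbe} yield
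\[
\E|\Sigma_j|^{3/2}\le2^j\binom nj\E|k_j|^{3/2}.
\]
The terms with $j\ge2$ thus have total $L^{3/2}$ norm at most $C\sum_{j\ge2}\binom nj^{-1/3}q^{2/3}\le C(q/n)^{2/3}$. Let $\zeta_n$ be $\mu(S)$ times their sum.

Let $\bar\psi(x)=\int\psi_S\,d\pi_x$. By the definition of $\psi_S$ we have $m\mu(S)k_1=\bar\psi-P\bar\psi$, and $P\bar\psi=1-\cL(S)=\mu(S)\E K$. Hence
$\mu(S)U_n(A)=P_n\bar\psi+\zeta_n$.
Since $\mu(A)=P(A)\mu(S)$, the left side of \eqref{exp} equals
\[
\mu(S)U_n(A)-\big(1-\cL(S)\big)\frac{P_n(A)}{P(A)}
=P_n\Big(\bar\psi-\frac{P\psi_S}{P(A)}\I_A\Big)+\zeta_n=P_n\varphi+\zeta_n .
\]
The same decomposition for $K$, with $\E K^{3/2}\le C$ in place of \eqref{small}, gives \eqref{plain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{old}]
Part (a) follows from \eqref{plain}.

For (b), consider first the unit ball $B$. Here $\cL(B)=0$ and $\psi_B=g$ on $B$. The function $g/\mu(B)$ is the density of a uniform point $Y$ of the random simplex. Strict convexity gives $\E\|Y\|^2<\E\|X_1\|^2$. So $Y$ is not uniform on $B$, and $\Var\psi_B(X_1)>0$. As $\delta\to0$, Lemma \ref{kernel}(iii) shows that the variance of $\psi_S$ tends to this positive number, whereas $\xi_1\le\E h_1(X_1)=\cL(S)\to0$.

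Every ball of radius $1/(4\log n)$ centred in $S$ has probability at least $c(\log n)^{-d}$. A covering argument and the Borel--Cantelli lemma give, a.s.\ for large $n$,
\[
B\big(S,1/(2\log n)\big)\subset S_n\subset B(S,1/\log n).
\]
So $d_\mu(S_n,S)\to0$ and $\mu(S_n)-\mu(S)\ge c/\log n$. Now use (a), together with
$\hat\cL_n(S)-\hat\cL_n(S_n)=(\mu(S_n)-\mu(S))U_n$ and $U_n\to\E K>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Only finitely many cubes of level at most $k_p(S)$ meet $B(S,1)$. Let $Q$ be one of them. If $Q\not\subset S$, then $Q$ has a point at positive distance from $S$. Since $\hat S_n\subset B(S,\eps_n)$, we get $Q\not\subset\hat S_n$ for large $n$. If $Q\subset S$, divide it into $O(\sqrt n)$ equal cells of diameter at most $\eps_n$. With probability at least $1-C\sqrt n\,e^{-c\sqrt n}$ all of them contain an observation, and then $Q\subset\hat S_n$.

So, with probability tending to one, $\hat A_k=A_k(S)$ for all $k\le k_p(S)$. Since $P_n(A_k(S))-P(A_k(S))=o_P(n^{-1/4})$, also $\Prob(\hat k=k_p(S))\to1$. We may therefore replace $\hat A_{\hat k}$ by the fixed set $A=A_{k_p(S)}(S)$. The limit law follows from \eqref{exp}, and the variance bound from \eqref{sigma}.

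Now partition $S$ into $O(\sqrt n)$ cells of diameter at most $\eps_n$, with probabilities $p_i$. Then $\E P(\hat S_n^c)\le\sum_ip_i(1-p_i)^n=O(n^{-1/2})$. Also $\mu(B(S,\eps_n)\setminus S)\to0$, because $S$ is compact. Thus $d_\mu(\hat S_n,S)\to0$ in probability, and Lemma \ref{kernel}(iii) gives
\begin{equation}\label{psihat}
\sup_{S}|\psi_{\hat S_n}-\psi_S|\to0\quad\text{in probability.}
\end{equation}
The law of large numbers now yields $\hat\sigma_n^2(A)\to\sigma^2(S,A)$.
\end{proof}

For the lower bounds we show that an estimator that fails on a grey-level image also fails on a set. Given $(T_n)$, write
\[
\mathcal O(n,a,b)=\big\{f\in\Phi:\ P_f^{\otimes n}\big(|T_n-\cL(f)|>a\big)>b\big\}.
\]

\begin{lemma}\label{grey}
The set $\mathcal O=\mathcal O(n,a,b)$ is open in $\Phi$ for the $L^1$ distance. Suppose that $f\in\mathcal O$ vanishes outside a polycube $F$, and that $\mu(F)-\|f\|_1<\eta$. Then there is a polycube $F'\subset F$ with $F'\in\mathcal O$ and $\mu(F\setminus F')<\eta$. If $f=1$ a.e.\ on a given polycube $E$, we can take $F'\supset E$.
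\end{lemma}

\begin{proof}
Let $f_k\in\Phi$ converge weakly to $f\in\mathcal O$, meaning that $\int uf_k\to\int uf$ for all $u\in L^1(\Omega)$. The tensor powers of $f_k$ then converge weakly too, since they are bounded and product functions span a dense subspace of $L^1$. Hence $\cL(f_k)\to\cL(f)$, and $P_{f_k}^{\otimes n}(\Gamma)\to P_f^{\otimes n}(\Gamma)$ for every Borel set $\Gamma$. Choose $a'>a$ such that $\Gamma=\{|T_n-\cL(f)|>a'\}$ still has $P_f^{\otimes n}(\Gamma)>b$. It follows that $f_k\in\mathcal O$ for large $k$. In particular, $\mathcal O$ is open.

For each cube $Q\subset F$ of level $k$, let $f_Q$ be the mean of $f$ on $Q$, and keep $\lfloor2^{kd}f_Q\rfloor$ of the $2^{kd}$ subcubes of $Q$ of level $2k$. The indicators of the resulting polycubes converge weakly to $f$, because their integrals over every fixed cube converge. For large $k$ these polycubes have all the required properties.
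\end{proof}

To obtain a single set at which $(T_n)$ fails infinitely often, we superpose perturbations of rapidly decreasing size. This device is familiar from results on slow convergence, such as \citet{devroye} and \citet{rb}. We use it in the following form.

\medskip
\noindent\emph{The nested construction.}
Start with a polycube $F_1$ and $0<\eta_1<\mu(F_1)/2$. At step $j$, find a set $\mathcal O_j$ of the above type, with sample size $n_j>n_{j-1}$, and a polycube $F_{j+1}\subset F_j$ such that
\[
F_{j+1}\in\mathcal O_j,\qquad \mu(F_j\setminus F_{j+1})<\eta_j .
\]
Then choose $0<\eta_{j+1}\le\eta_j/2$ such that every $f\in\Phi$ within $L^1$ distance $2\eta_{j+1}$ of $F_{j+1}$ lies in $\mathcal O_j$. The compact set $S=\bigcap_jF_j$ satisfies $\mu(F_j\setminus S)<2\eta_j$ for all $j$. So $\mu(S)>0$, and $S\in\mathcal O_j$ for every $j$.

\begin{proof}[Proof of Theorem \ref{lower}(a)]
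We use the local asymptotic minimax theorem \citep[Theorem 8.11]{vdv} in this form. Let $(Q_t)$ be differentiable in quadratic mean at $t=0$, with information $I>0$, and let $\theta(t)$ be differentiable at $0$. Then, for all $a>0$,
\begin{equation}\label{lam}
\sup_J\liminf_{n\to\infty}\max_{t\in J/\sqrt n}Q_t^{\otimes n}\big(\sqrt n\,|T_n-\theta(t)|>a\big)\ge\Prob\big(|\theta'(0)|I^{-1/2}|Z|>a\big),
\end{equation}
where $J$ runs over the finite subsets of $\R$.

\emph{Preparation.}
Let $k=k_p(S_0)$ and $A=A_k(S_0)$. Choose $0<\delta<\min(\eta,\mu(A))$ so small that:
\begin{enumerate}[(1)]
\item if $\|f-\I_{S_0}\|_1<\delta$ and $d_\mu(E,A)<\delta$, then $\sigma(f,E)>\tau$ and $|\sigma(f,E)-\sigma_p(S_0)|<\eta$;
\item if $S\supset A$ is compact, $\mu(S)\le\mu(S_0)$ and $d_\mu(S,S_0)<\delta$, then $k_p(S)=k$ and $A_k(S)=A$.
\end{enumerate}
Property (1) comes from Lemma \ref{kernel}(iii). For (2), note that $\mu(Q\setminus S_0)$ is bounded away from zero over the cubes $Q\not\subset S_0$ of level at most $k$. So $A_i(S)=A_i(S_0)$ for $i\le k$ when $\delta$ is small. For $i<k$, either this set is empty or its measure is less than $p\mu(S_0)$, and hence less than $p\mu(S)$ for small $\delta$. Finally, $\mu(A)\ge p\mu(S_0)\ge p\mu(S)$.

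Take a polycube $F_1\supset A$ with $\mu(F_1)\le\mu(S_0)$ and $d_\mu(F_1,S_0)<\delta/2$. To obtain it, take the cubes of a high level that meet $S_0$, and delete cubes not contained in $A$, one at a time, until the volume is at most $\mu(S_0)$. Let $(a_j)$ list each positive rational infinitely often. We run the nested construction with $\eta_1=\delta/4$. Along with it we build polycubes $A=E_1\subset E_2\subset\cdots$ with $E_j\subset F_j$ and $\mu(E_j\setminus A)<\delta$.

\emph{Step $j$.}
Let $f_0=\I_{F_j}-s\I_{F_j\setminus E_j}$, where $0<s<1$ and $s\mu(F_j)<\eta_j$. Then $\|f_0-\I_{S_0}\|_1<\delta/2+\sum_{i\le j}\eta_i\le\delta$, so $\sigma:=\sigma(f_0,E_j)>\tau$. Put
\[
\beta=\frac1{P_{f_0}(E_j)}\int_{E_j^c}\psi_{f_0}\,dP_{f_0},\qquad
u=(\psi_{f_0}+\beta)\I_{E_j^c},\qquad f_t=f_0(1+tu).
\]
Since $u$ is bounded and $s>0$, we have $f_t\in\Phi$ for small $|t|$. Also $f_t=1$ on $E_j$ and $f_t=0$ outside $F_j$. The family $(P_{f_t})$ is differentiable in quadratic mean at $0$, with score
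\[
u-P_{f_0}u=u-\beta=\psi_{f_0}\I_{E_j^c}-\beta\I_{E_j}.
\]
Its information is therefore $\sigma^2$. By \eqref{deriv}, the derivative of $\cL(f_t)$ at $0$ is $-P_{f_0}(\psi_{f_0}u)=-\sigma^2$. So the right side of \eqref{lam} is $\Prob(\sigma|Z|>a)$, which exceeds $\Prob(\tau|Z|>a)$. Hence there are $n_j>n_{j-1}$ and $t$ such that $\mu(F_j)-\|f_t\|_1<\eta_j$ and
\[
f_t\in\mathcal O_j:=\mathcal O\big(n_j,\ a_j/\sqrt{n_j},\ \Prob(\tau|Z|>a_j)\big).
\]
Lemma \ref{grey} supplies $F_{j+1}\supset E_j$. Form $E_{j+1}$ by adding to $E_j$ finitely many cubes contained in $F_{j+1}$, so that $F_{j+1}\subset B(E_{j+1},1/j)$. We take them small enough to keep $\mu(E_{j+1}\setminus A)<\delta$.

\emph{The limit set.}
The set $S$ is the closure of $\bigcup_jE_j$, so it is regular. It satisfies the hypotheses of (2), so $\sigma_p(S)=\sigma(S,A)$ is within $\eta$ of $\sigma_p(S_0)$. If $S=A$, then $\mu(\partial S)=0$. Otherwise $\mathring S\setminus A$ is a non-empty open set, and $\mu(\mathring S)>\mu(A)\ge p\mu(S)$. In both cases $S\in\cS_p$. Since $S\in\mathcal O_j$ for all $j$, the asserted inequality holds for rational $a$. Approximating from above gives it for all $a>0$.
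\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Let $F_1$ be the union of two disjoint unit cubes, so that $0<\cL(F_1)<1$. The function $\psi_{F_1}$ is continuous and has positive mean. By Lemma \ref{kernel}(iii) there are a cube $Q\subset F_1$ and $\eta_1\in(0,1)$ such that $\psi_F>0$ on $Q$ and $\cL(F)>0$, for every compact $F\subset F_1$ with $\mu(F_1\setminus F)\le2\eta_1$. In particular, these sets $F$ are non-convex. Choose pairwise disjoint cubes $Q_j\subset\mathring Q$ that shrink to a point $x_0$ belonging to none of them. Step $j$ of the nested construction will only remove points of $Q_j$.

Given $F_j$, let $f_n=\I_{F_j}-Mn^{-1/2}\I_{Q_j}$. By \eqref{deriv},
\[
\sqrt n\big(\cL(f_n)-\cL(F_j)\big)\to M\int_{Q_j}\psi_{F_j}\,dP_{F_j},
\]
and we fix $M$ so that the limit exceeds $j$. The density of $P_{f_n}$ with respect to $P_{F_j}$ is $1+O(n^{-1/2})$ uniformly, so its second moment is $1+O(1/n)$. The likelihood ratios of the $n$-samples are thus bounded in $L^2$. By the hypothesis and the Cauchy--Schwarz inequality, $\sqrt n(T_n-\cL(F_j))\to0$ in probability under $P_{f_n}^{\otimes n}$ as well. For a large $n_j$ we therefore have
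\[
f_{n_j}\in\mathcal O_j:=\mathcal O\big(n_j,\ j/\sqrt{n_j},\ 1-1/j\big),\qquad \mu(F_j)-\|f_{n_j}\|_1<\eta_j .
\]
Lemma \ref{grey}, with $E$ the closure of $F_j\setminus Q_j$, supplies $F_{j+1}$.

The limit set $S$ is non-convex and lies in every $\mathcal O_j$. Near each point other than $x_0$ it coincides with a polycube, so $\mu(\partial S)=0$. Points just outside the cubes $Q_j$ are interior to $S$ and accumulate at $x_0$. So $S$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(c)]
Run the nested construction from any polycube. Given $F_j$, let $f=(1-s)\I_{F_j}$ with $0<s<1$ and $s\mu(F_j)<\eta_j$. Then $P_f=P_{F_j}$, while
\[
\cL(f)-\cL(F_j)=s\big(1-\cL(F_j)\big)>2a_{n_j}
\]
for a large $n_j$. So $f$ or $\I_{F_j}$ belongs to $\mathcal O_j=\mathcal O(n_j,a_{n_j},1/2-1/j)$, and Lemma \ref{grey} supplies $F_{j+1}$. The limit set has the asserted property.
\end{proof}

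The last lemma bounds the probability missed by the hull. It uses the standard entropy argument, as in \citet{brunel} for convex hulls.

\begin{lemma}\label{hull}
There is $C=C(\mathcal G,R,v)$ such that, for all $S\in\mathcal C(R,v)$,
\[
\Prob_S\big(P(H(\aleph_n)^c)>Cn^{-\gamma}\big)\le C\exp(-n^{1-\gamma}).
\]
\end{lemma}

\begin{proof}
The members of $\mathcal G$ are congruent convex sets. Let $D$ be their diameter, and let $a>0$ be such that each contains a closed ball of radius $2a$. Fix a finite $a$-net of $B(0,R+D)$. Every $G\in\mathcal G$ that meets $S$ contains $B(z,a)$ for some $z$ in the net. It suffices to treat one $z$, which we move to the origin. Let $\mathcal U$ be the class of non-empty unions of members of $\mathcal G$ that contain $B(0,a)$.

We claim that for $0<\eps\le1$ there is a list of at most $\exp(C\eps^{1-1/\gamma})$ Borel sets such that each $U\in\mathcal U$ contains a listed set $U'$ with $\mu(U\setminus U')\le C\eps$.

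\emph{Cones.} A convex set between $B(0,a)$ and $B(0,D)$ has a $1/a$-Lipschitz gauge, and hence a $D^2/a$-Lipschitz radial function on the unit sphere. Taking suprema, each $U\in\mathcal U$ is star-shaped with such a radial function, with values in $[a,D]$. These functions have a uniform $\eps$-net of size $\exp(C\eps^{-(d-1)})$ \citep{kt}. Subtracting $\eps$ from its elements, and taking positive parts, gives the radial functions of the listed sets.

\emph{Balls.} Let $\iota(x)=x/\|x\|^2$. If $\|y\|<r$ and $w=\iota(x)$, the condition $\|x-y\|\ge r$ is equivalent to
$(r^2-\|y\|^2)\|w\|^2+2\langle w,y\rangle\le1$.
This defines a convex set of points $w$. Hence $\Gamma=\iota(U^c)\cup\{0\}$ is a compact convex subset of $B(0,1/a)$. Such sets have a Hausdorff $\eps$-net of size $\exp(C\eps^{-(d-1)/2})$ \citep{bronshtein}. Enlarging its elements by $\eps$, we find among them a set $\Gamma'\supset\Gamma$ with $\mu(\Gamma'\setminus\Gamma)\le C\eps$. Put $U'=\{x\ne0:\iota(x)\notin\Gamma'\}\subset U$. The Jacobian of $\iota$ has absolute value $\|x\|^{-2d}\ge D^{-2d}$ on $U$, so $\mu(U\setminus U')\le C\eps$. This proves the claim.

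Take $\eps=n^{-\gamma}$. The probability that some listed set with $P(U')>t$ contains no observation is at most $\exp(Cn^{1-\gamma}-nt)$. Choose $t=(C+1)n^{-\gamma}$, and apply the claim to the union of those $G\supset B(0,a)$ that miss $\aleph_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}(a) and (b)]
For each cube $Q$ we have $\mu(W_n\cap Q)\sim n^{-\gamma}\mu(Q)$. By Lemma \ref{hull}, outside an event of probability $C\exp(-cn^{1-\gamma})$,
\begin{equation}\label{good}
q:=1-P(A_n^*)\le Cn^{-\gamma},
\end{equation}
uniformly in $S\in\mathcal C(R,v)$. We condition on a first half of the sample satisfying \eqref{good}, and take $n$ so large that $q\le1/2$. Then $A=A_n^*$ is a fixed subset of $S$, and Lemma \ref{expansion} applies to the second half with $b=1/2$. The bounds below are uniform over the conditioning.

(a) By Chebyshev's inequality, $P_{n'}(A)<P(A)/2$ has probability at most $8q/n'$. Otherwise \eqref{exp} bounds the error by $2|P_{n'}\varphi|+2|\zeta_{n'}|$. By \eqref{sigma}, this has expectation at most $C\sqrt{q/n}\le Cb_n$. On the exceptional events the error of $\bar\cL_n^*$ is at most $1$, so (a) follows.

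(b) We first check that $\mu(\partial S)=0$. Each $y\notin S$ lies in some $G\in\mathcal G$ that misses $S$. Shrinking $G$ towards $y$ shows that $\mu(B(y,t)\setminus S)\ge ct^d$ for $0<t\le\operatorname{diam}G$. By continuity this also holds for $y\in\partial S$, and Lebesgue's density theorem gives $\mu(\partial S)=0$.

It follows that $\int_{\mathring S}\psi_S\,dP=1-\cL(S)>0$. So $\psi_S\ge c$ on some cube $Q\subset S$. Since $W_n\cap Q\subset A^c$, the variance $\sigma^2=\sigma^2(S,A)$ satisfies
\[
cn^{-\gamma}\le\sigma^2\le Cn^{-\gamma}.
\]
Now $|\varphi|\le\kappa_d$ and $n\sigma^2\to\infty$, because $\gamma<1$. By the Berry--Esseen theorem, $\sqrt{n'}P_{n'}\varphi/\sigma\to N(0,1)$. Also $\zeta_{n'}=O_P(b_n^{4/3})=o_P(\sigma/\sqrt n)$ and $P_{n'}(A)/P(A)\to1$ in probability. So \eqref{exp} gives $\sqrt{n'}(\cL_n^*-\cL(S))/\sigma\to N(0,1)$.

Finally, $P_{n'}(A^c)=O_P(n^{-\gamma})$, and \eqref{psihat} gives
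\begin{align*}
|\hat\sigma_{n'}^2(A)-\sigma^2|
&\le2\kappa_d\sup_S|\psi_{\hat S_{n'}}-\psi_S|\,P_{n'}(A^c)+\big|(P_{n'}-P)(\psi_S^2\I_{A^c})\big|+O_P(n^{-2\gamma})\\
&=o_P(n^{-\gamma})+O_P(b_n)=o_P(\sigma^2).
\end{align*}
Both assertions of (b) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}(c)]
As in \citet[Theorem 1]{apr}, we cut random dents in a smooth boundary. Here they must be placed where $\psi$ is bounded away from zero, so we use the boundary of a hole.

Let $r_0=2r$ for balls and $r_0=2h/\cos(\rho/2)$ for cones, and put $S_0=\{x:r_0\le\|x\|\le R\}$. Both components of $S_0^c$ are unions of members of $\mathcal G$. (An open ball of radius $h$ with its centre removed is a union of cones.) For the unit ball $B$ we have $\psi_B(0)=g(0)>0$, and $\psi$ is invariant under a simultaneous dilation of the image and the point. By Lemma \ref{kernel}(ii) and (iii), for large $R$ there is $c_0>0$ such that
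\begin{equation}\label{positive}
\psi_f\ge c_0\ \text{ on }B(0,2r_0)\quad\text{whenever }f=\I_{B(0,R)}\text{ outside }B(0,2r_0).
\end{equation}
We also take $R$ so large that $\mu(B(0,R)\setminus B(0,2r_0))\ge v$.

For a unit vector $u$ and a small $\delta>0$, define $G_u\in\mathcal G$ as follows, and let $D_u=G_u\cap S_0$.
\begin{itemize}
\item For balls, $G_u$ has centre $(r+\delta)u$. If $(r+\delta)u+y\in D_u$, then $\|y\|<r$ and $\langle y,u\rangle\ge r-C\delta$. So $D_u$ lies in $B(r_0u,C\sqrt\delta)$, and in the shell $r_0\le\|x\|\le r_0+\delta$. It contains a cap of $G_u$ of height $\delta$.
\item For cones, $G_u$ has vertex $(r_0+\delta)u$ and axis $-u$. A point $x\in G_u$ at distance $t$ from the vertex satisfies $\|x\|\ge r_0+\delta-t$ and $\|x\|^2\le(r_0+\delta)^2-3ht$. So $D_u$ lies in $B(r_0u,C\delta)$, and contains the points of $G_u$ with $t<\delta$.
\end{itemize}
In both cases $\mu(D_u)\asymp\delta^{1/\gamma}$, and there are $N\asymp\delta^{1-1/\gamma}$ disjoint congruent dents $D_u$. Take $\delta=cn^{-\gamma}$ with $c$ small. Then $N\asymp n^{1-\gamma}$, and $w=P_{S_0}(D_u)$ satisfies $w\asymp1/n$ and $w\le1/n$.

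Put $\ell=\lfloor\sqrt N\rfloor$, and form $\ell$ disjoint groups of $\ell$ dents. Let $\omega$ select one dent from each group, and let $S_\omega$ be $S_0$ with the selected dents removed. Then $S_0,S_\omega\in\mathcal C(R,v)$. Integrating \eqref{deriv} from $\I_{S_0}$ to $\I_{S_\omega}$ and using \eqref{positive},
\[
\cL(S_\omega)-\cL(S_0)\ge a:=c_0\ell w\asymp b_n .
\]

Let $Y$ be the likelihood ratio of the uniform mixture of the laws $P_{S_\omega}^{\otimes n}$ with respect to $P_{S_0}^{\otimes n}$. The number $J$ of dents shared by two independent selections is binomial with parameters $\ell$ and $1/\ell$. For large $n$ we have $(1-\ell w)^2\ge1/2$, and so
\[
\E_{S_0}Y^2=\E\left(\frac{1-2\ell w+Jw}{(1-\ell w)^2}\right)^n\le\E(1+2Jw)^n\le\E e^{2J}\le\exp(e^2-1)=:C_0 .
\]
Let $\Gamma=\{|T_n-\cL(S_0)|\ge a/2\}$. If $\Prob_{S_0}(\Gamma)\ge1/(4C_0)$, the risk at $S_0$ is at least $a/(8C_0)$. Otherwise, by the Cauchy--Schwarz inequality, $\Gamma$ has probability at most $1/2$ under the mixture, and hence under some $S_\omega$. On $\Gamma^c$ we have $|T_n-\cL(S_\omega)|\ge a/2$, so the risk at that $S_\omega$ is at least $a/4$.
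\end{proof}

\end{document}
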